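# The Gain from Dividing Items: Optimal Benchmarks for the Submodular Welfare Problem under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Submodular Welfare Problem* (SWP), $N$ items are partitioned among $M$ agents with monotone submodular valuations. If the valuations share a large common component, the usual $(1-1/e)$ benchmark is met without dividing the items at all. We ask what fraction of the *gain from division* can be secured, where the gain is the optimal welfare minus the value $D$ of giving everything to a random agent. The answer is exactly

$$\beta_M=\frac{2\sqrt{M-1}}{M+2\sqrt{M-1}}.$$

A multi-agent double greedy algorithm attains $\beta_M$ from the total welfare of $5MN$ partitions. Its full-bandit version has regret $O((N^2\ln M)^{1/3}T^{2/3})$. Any larger fraction requires exponentially many value queries. More generally, we determine for every $M$ all attainable benchmarks $\alpha\,\mathrm{OPT}+\Lambda D$. We also show that a constant fraction of the gap between the worst and the best partition is attainable, independently of $M$.

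## 1 Introduction

In a combinatorial bandit with full-bandit feedback, the learner chooses a structured action and sees one noisy number. When the offline problem is hard, the learner is compared with a fixed fraction of the optimum. Pokhriyal, Jain and Aggarwal (2026) study the SWP in this model. Their actions are allocations of items to agents, their feedback is the total welfare, and they give $\tilde O(T^{2/3})$ regret against $(1-1/e)\,\mathrm{OPT}$.

Partitions have a symmetry that this benchmark ignores. Suppose each item acquires a resale value that is the same for all agents, and let these values sum to $C$. The welfare of every partition rises by $C$, so the problem of finding a good partition is unchanged. Yet once $C$ reaches $e-1$ times the original optimum, *every* partition meets the benchmark. Subtracting additive parts does not remove the difficulty. The valuations $w_i(S)=\min\{|S|,N-1\}$ have no additive part to subtract, and all their partitions have welfare $N-1$ or $N$.

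We therefore measure a partition by its improvement over not dividing the items. Let $D$ be the expected welfare of giving all items to one uniformly random agent. *How much of $\mathrm{OPT}-D$ can be secured from observations of total welfare?* For two agents, double greedy secures one half (Buchbinder et al., 2015). We know of no earlier answer for three or more agents.

Our contributions are as follows.

- **The gain from division.** The fraction $\beta_M$ is attainable offline, under oracle errors, and under adversarial bandit feedback, using complete partitions only. For example, $\beta_2=1/2$, $\beta_5=4/9$, $\beta_{10}=3/8$, and $\beta_M\sim2/\sqrt M$.
- **All linear benchmarks.** We characterize the attainable benchmarks $\alpha\,\mathrm{OPT}+\Lambda D$ by $M$ explicit inequalities. The classical optimal ratio $1-(1-1/M)^M$ is the case $\Lambda=0$.
- **Matching lower bounds.** These remain valid if $D$ is replaced by any fixed lottery over partitions, or by the worst of exponentially many fixed partitions. No baseline of this kind allows a larger fraction than $\beta_M$.
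- **The range of welfare.** Against the true worst partition, the decay in $M$ disappears. We secure a fraction $(1-\ln2)/2>0.153$ of the range.

## 2 Related Work

**Table 1.** Summary of the guarantees. The regret bounds hold for adversarial valuations and noisy total welfare. Here $\rho=(1-\ln 2)/2$.

| Benchmark | Allocations played | Regret | Coefficients optimal? |
|---|---|---|---|
| $D+\beta_M(\mathrm{OPT}-D)$ | partitions | $11(N^2\ln M)^{1/3}T^{2/3}$ | yes |
| $\alpha\,\mathrm{OPT}+\Lambda D$, subject to (1) | possibly partial | $6N(M\ln M)^{1/3}T^{2/3}$ | yes |
| $\mathrm{MIN}+\rho(\mathrm{OPT}-\mathrm{MIN})$ | partitions | $3(MN^2\ln M)^{1/3}T^{2/3}$ | up to a constant |

We draw on three lines of work.

### 2.1 Submodular Welfare Problem

Vondrák (2008) obtained $1-1/e$ with continuous greedy. Feldman, Naor and Schwartz (2011) obtained $1-(1-1/M)^M$ with its measured variant, matching the value-query lower bound of Mirrokni, Schapira and Vondrák (2008). Sviridenko, Vondrák and Ward (2017) improve on $1-1/e$ by treating the additive part separately, which does not help in the second example above. Our lower bound uses the symmetry technique of Vondrák (2013).

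Measuring a solution between the worst and the best feasible value is known as differential approximation (Zemel, 1981; Demange and Paschos, 1996). We have not found such a guarantee for the general SWP with $M\ge3$.

### 2.2 Double Greedy

For a submodular $g$ on $Q$, the algorithm of Buchbinder et al. (2015) obtains $\frac12\max g+\frac14g(\emptyset)+\frac14g(Q)$. This is the case $M=2$ of our question, and it is optimal by Feige, Mirrokni and Vondrák (2011).

The asymmetric weights $(1-r)^2$, $2r(1-r)$, $r^2$ that we use appear in Qi (2022) and Buchbinder and Feldman (2024). A ratio of the same algebraic form as $\beta_M$ arises for skew-bisubmodular functions (Iwata, Tanigawa and Yoshida, 2013). Online versions of double greedy are due to Roughgarden and Wang (2018) and Harvey, Liaw and Soma (2020). Our new step is to couple $M$ asymmetric runs so that exactly one accepts each item.

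### 2.3 Combinatorial Bandit Frameworks

Niazadeh et al. (2021) and Nie et al. (2023) convert offline algorithms into bandit learners. Our conversion is an instance of the linearization method of Pedramfar and Aggarwal (2024), in the feasible form of Quinn and Aggarwal (2026), and we claim no novelty for it.

The matroid bound of Quinn and Aggarwal specializes to $O(NM^{1/3}T^{2/3})$ for the SWP at ratio $1-1/e$. Their unconstrained bound is $O(N^{2/3}T^{2/3})$. The first two rows of Table 1 have these orders, up to $(\ln M)^{1/3}$. What is new is the set of benchmarks.

## 3 Problem Statement

**Model.** The agents are $P=[M]$, with $M\ge2$, and the items are $Q=[N]$. Agent $i$ has a monotone submodular valuation $w_i$ with $w_i(\emptyset)=0$. We write $w(j\mid S)=w(S\cup\{j\})-w(S)$.

An *allocation* $A$ consists of disjoint bundles $A_1,\dots,A_M$. It is a *partition* if the bundles cover $Q$. There are no quotas. The welfare is $f(A)=\sum_iw_i(A_i)$.

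Let $F_i$ be the multilinear extension of $w_i$. Its second partial derivatives are nonpositive, so it is concave along nonnegative directions. If each item $j$ independently goes to agent $i$ with probability $y_{ij}$, where $\sum_iy_{ij}\le1$, then the expected welfare is $\sum_iF_i(y_i)$.

We write $o$ for the indicator of a set or partition $O$, and $\Delta(P)$ for the set of distributions on $P$. Running times count real arithmetic operations.

**Offline benchmarks.** Let $\mathrm{OPT}$ and $\mathrm{MIN}$ be the largest and smallest welfare of a partition, and let $D=\frac1M\sum_iw_i(Q)$. Define

$$r_M=\frac1{1+\sqrt{M-1}},\qquad\text{so that}\qquad \beta_M=2r_M(1-r_M)=1-Mr_M^2 .$$

**Definition 3.1 (Admissible pair).** For $\alpha>0$ and $\Lambda\ge0$, put $\lambda=\Lambda/M$ and $s=\alpha+\lambda$. The pair $(\alpha,\Lambda)$ is *admissible* if $s<1$ and

$$k\bigl(1-(1-s)^{1/k}\bigr)+(M-k)\lambda\le1\qquad\text{for all }k\in[M].\tag{1}$$

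For a comparator partition $O$, we consider three benchmarks $\mathsf b(f,O)$:

- the *gain* benchmark $\beta_Mf(O)+(1-\beta_M)D(f)$;
- the *linear* benchmark $\alpha f(O)+\Lambda D(f)$;
- the *range* benchmark $\rho f(O)+(1-\rho)\mathrm{MIN}(f)$.

The gain and range benchmarks shift with the welfare when a common additive valuation is added. Our guarantees for these two do not use monotonicity.

**Online learning protocol.** An oblivious adversary fixes welfare functions $f_1,\dots,f_T$ with values in $[0,1]$. For learners that play only partitions, this bound is needed only on partitions. In round $t$ the learner plays $A_t$ and observes one reward $R_t\in[0,1]$ with conditional mean $f_t(A_t)$. The stochastic model of Pokhriyal et al. is the case $f_t\equiv f$.

**Regret.** We define

$$\mathcal R_{\mathsf b}(T)=\max_O\sum_{t=1}^T\mathsf b(f_t,O)-\mathbb E\sum_{t=1}^Tf_t(A_t).$$

## 4 Resilience Guarantee for the Gain from Division

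**Multi-agent double greedy.** Items are assigned one at a time. When item $j$ is considered, let $X_i$ be the current bundle of agent $i$, and let $U$ be the set of items after $j$. Put

$$u_i=w_i(j\mid X_i),\qquad v_i=w_i(j\mid X_i\cup U),$$

so that $u_i\ge v_i$.

The total welfare of partitions does not reveal these marginals individually. It does reveal $V(i,k)$, the welfare of the partition that keeps all earlier decisions, gives $j$ to $i$, and gives $U$ to $k$. With $c_k=w_k(X_k\cup U)+\sum_{l\ne k}w_l(X_l)$, we have

$$V(i,k)=\begin{cases}c_k+u_i,&i\ne k,\\ c_k+v_i,&i=k.\end{cases}\tag{2}$$

Hence, for every $a\in\Delta(P)$,

$$\sum_ka_kV(i,k)=\pi_i+\sum_ka_kc_k,\qquad\text{where }\pi_i=(1-a_i)u_i+a_iv_i.\tag{3}$$

> **Algorithm 1: Multi-Agent Double Greedy** (oracle error at most $\epsilon$)
>
> For $j=1,\dots,N$:
> 1. Query the entries $V(i,k)$ with $k\le3$, or $i=k$, or $i=1$.
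> 2. By linear programming, find $\tilde c$ and $\tilde u\ge\tilde v$ for which (2) matches every answer within $\epsilon$.
> 3. Among the vectors $a=r_M^2\mathbf 1+\beta_Mq$ with $q\in\Delta(P)$, maximize the concave function $\sum_i\bigl[\tilde u_ia_i-\tfrac12(\tilde u_i-\tilde v_i)a_i^2\bigr]$.
> 4. Give $j$ to an agent drawn from $a$.

The true parameters are feasible in step 2. The vector $a$ is a distribution because $Mr_M^2+\beta_M=1$.

### 4.1 Offline Resilient Approximation

**Theorem 4.1.** Suppose the oracle reports the total welfare of any partition with error at most $\epsilon$. Algorithm 1 makes at most $5MN$ queries and returns a partition $A$ with

$$\mathbb Ef(A)-D\ \ge\ \beta_M(\mathrm{OPT}-D)-12\beta_MN\epsilon .$$

The proof rests on an inequality for a single agent, which we also use online.

**Lemma 4.2.** Let $w:2^Q\to\mathbb R$ be any submodular function, with multilinear extension $F$. Let $r\in[0,\frac12]$, $\beta=2r(1-r)$, $q\in[0,1]^Q$ and $a=r^2\mathbf 1+\beta q$. For every $O\subseteq Q$,

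$$F(a)\ge(1-r)^2w(\emptyset)+\beta w(O)+r^2w(Q)-\beta\langle p,o-q\rangle,$$

where

$$p_j=\int_0^1\Bigl[(1-a_j)\,\partial_jF(\theta a)+a_j\,\partial_jF\bigl(\theta a+(1-\theta)\mathbf 1\bigr)\Bigr]d\theta .$$

*Proof.* Process the items in any order, accepting $j$ with probability $a_j$. With $X$ the accepted items and $U$ the unprocessed items, define

$$\Phi=(1-r)^2w(X)+\beta\,w\bigl(X\cup(O\cap U)\bigr)+r^2w(X\cup U).$$

This potential starts at $(1-r)^2w(\emptyset)+\beta w(O)+r^2w(Q)$ and ends at $w(X)$.

Consider the step for item $j$, with $j$ already removed from $U$. Let $u\ge m\ge v$ be the marginals of $j$ at the three sets in $\Phi$, and let $\pi=(1-a_j)u+a_jv$. Given the past,

$$\mathbb E\,\Delta\Phi=(1-r)^2a_ju+\beta(a_j-o_j)m-r^2(1-a_j)v .$$

For both values of $o_j$ we have $(a_j-o_j)m\ge a_jv-o_j\pi$. Since $\beta q_j=a_j-r^2$,

$$\begin{aligned}\mathbb E\,\Delta\Phi+\beta(o_j-q_j)\pi&\ge(1-r)^2a_ju+\beta a_jv-r^2(1-a_j)v-(a_j-r^2)\pi\\&=(a_j-r)^2(u-v)\ \ge\ 0.\end{aligned}\tag{4}$$

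Now order the items by independent uniform times in $[0,1]$. Given that $j$ has time $\theta$, each other item $j'$ independently lies in $X$ with probability $\theta a_{j'}$ and in $U$ with probability $1-\theta$. Thus $\mathbb E\pi=p_j$. Summing (4) over $j$ proves the lemma. ∎

*Proof of Theorem 4.1.* Let $O$ be an optimal partition, take $r=r_M$, and sum the potentials of the $M$ agents. The sum starts at $\beta_M\mathrm{OPT}+(1-\beta_M)D$ and ends at $f(A)$. Inequality (4) is conditional on the past, so $q$ may be chosen adaptively. At each step, the expected decrease of the sum is at most

$$\beta_M\Bigl(\max_i\pi_i-\sum_iq_i\pi_i\Bigr).$$

The partial derivatives of the objective in step 3 are $\tilde\pi_i=(1-a_i)\tilde u_i+a_i\tilde v_i$. By first-order optimality, $q$ is supported on the maximizers of $\tilde\pi_i$. It therefore suffices to show that the errors $\tilde\pi_i-\pi_i$ lie in an interval of length $12\epsilon$.

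The fitted and true values of each queried entry differ by at most $2\epsilon$. If $M=2$, all entries are queried, and (3) gives an interval of length $4\epsilon$.

Suppose $M\ge3$. For any two agents $i,l$, comparing rows $i$ and $l$ in a column from $\{1,2,3\}\setminus\{i,l\}$ shows that the errors of $\tilde u_i$ and $\tilde u_l$ differ by at most $4\epsilon$. Column $i$ contains a queried diagonal entry and a queried off-diagonal entry, so the error of $\tilde v_i$ is within $4\epsilon$ of the error of some $\tilde u_l$. All these errors lie in an interval of length $12\epsilon$, and so do their convex combinations. ∎

## 5 Algorithmic Framework and Analysis

### 5.1 From Linear Certificates to Bandit Learning

The online learner keeps a distribution $q_{\cdot j}\in\Delta(P)$ with positive entries for each item $j$.

**Definition 5.1 (Linear certificate).** A certificate for $\mathsf b$ with parameter $\sigma^2$ specifies, for each $q$ and without knowledge of $f$:

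- a random allocation $A(q)$;
- a random *probe* allocation $B(q)$;
- a matrix $\hat\ell\ge0$, computed from the probe's random choices and its observed reward $R$.

Writing $\ell=\mathbb E\hat\ell$, we require for all $f$, $O$ and $j$ that

$$\mathsf b(f,O)-\mathbb Ef(A(q))\le\langle\ell,q-o\rangle,\qquad\sum_iq_{ij}\,\mathbb E\hat\ell_{ij}^2\le\sigma^2.\tag{5}$$

Adding a constant to a column of $\ell$ does not change $\langle\ell,q-o\rangle$.

> **Algorithm 2: Welfare Learning from a Certificate**
>
> Set $q_{ij}=1/M$, $\ \gamma=\min\{1,(\sigma^2N^2\ln M/(2T))^{1/3}\}$ and $\nu=\sqrt{2\gamma\ln M/(\sigma^2T)}$.
>
> In each round:
> 1. With probability $1-\gamma$, play $A(q)$.
> 2. Otherwise, play $B(q)$, multiply each $q_{ij}$ by $\exp(-\nu\hat\ell_{ij}/\gamma)$, and renormalize each column.

### 5.2 Three Certificates

**Lemma 5.2 (Gain).** The gain benchmark has a certificate with $\sigma^2=80$ that plays only partitions.

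*Proof sketch.* Sum Lemma 4.2 over the agents. By (3), one partition gives an estimate of all the linear coefficients, up to column constants. The full proof is in Appendix A.

**Lemma 5.3 (Admissible pairs).** The linear benchmark of every admissible pair has a certificate with $\sigma^2=16MN$.

*Proof sketch.* Start from the point $a$ of Lemma 4.2 and continue with measured continuous greedy. Then raise the coordinates that would give too little weight to $w_i(Q)$. Condition (1) lets us choose $r$ so that no item is over-allocated. The full proof is in Appendix B.

**Lemma 5.4 (Range).** The range benchmark has a certificate with $\sigma^2=2M$ that plays only partitions.

*Proof sketch.* Let one agent hold all leftover items. The expected welfare minus $\mathrm{MIN}$ is then concave along nonnegative directions in the other agents' shares. It is known to be nonnegative only at feasible points, so we compare with half of the optimal solution. The full proof is in Appendix C.

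## 6 Regret Bounds and Optimality

### 6.1 Regret Decomposition

**Lemma 6.1.** For each of the three certificates, Algorithm 2 satisfies

$$\mathcal R_{\mathsf b}(T)\le3\bigl(\tfrac12\sigma^2N^2\ln M\bigr)^{1/3}T^{2/3}.$$

*Proof.* All three benchmarks are at most $1$, since (1) with $k=1$ says that $\alpha+\Lambda\le1$. We may therefore assume $\gamma<1$.

Let $\tilde\ell_t=\hat\ell/\gamma$ in probe rounds and $\tilde\ell_t=0$ otherwise. The standard bound for exponential weights with nonnegative losses, summed over the items, is

$$\sum_t\langle\tilde\ell_t,q_t-o\rangle\le\frac{N\ln M}\nu+\frac\nu2\sum_{t,i,j}q_{t,ij}\,\tilde\ell_{t,ij}^2 .$$

Take expectations and apply (5). Probing lowers the expected reward by at most $\gamma$ per round. Hence

$$\mathcal R_{\mathsf b}(T)\le\gamma T+\frac{N\ln M}\nu+\frac{\nu\sigma^2NT}{2\gamma}=3\gamma T.\qquad∎$$

### 6.2 Final Regret Bounds

Substituting the three values of $\sigma^2$ gives the following theorem.

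**Theorem 6.2.** Algorithm 2 runs in polynomial time per round, and its regret is at most

- $11(N^2\ln M)^{1/3}T^{2/3}$ for the gain benchmark;
- $6N(M\ln M)^{1/3}T^{2/3}$ for the linear benchmark of any admissible pair;
- $3(MN^2\ln M)^{1/3}T^{2/3}$ for the range benchmark.

**Corollary 6.3.** With $\mathrm{poly}(M,N,1/\varepsilon)$ exact total-welfare queries, one can find

- (a) an allocation with $\mathbb Ef(A)\ge(\alpha-\varepsilon)\mathrm{OPT}+\Lambda D$, for any admissible pair;
- (b) a partition with $\mathbb Ef(A)-\mathrm{MIN}\ge(\rho-\varepsilon)(\mathrm{OPT}-\mathrm{MIN})$.

*Proof.* Run Algorithm 2 on a rescaled copy of $f$ and return the best allocation played. For (a), divide by $\sum_iw_i(Q)$, which lies between $\mathrm{OPT}$ and $M\cdot\mathrm{OPT}$.

For (b), let

$$\Gamma=\max_{j,\;i\ne l}\bigl[w_i(\{j\})-w_l(j\mid Q\setminus\{j\})\bigr].$$

Each term is the difference between the welfare of two partitions. By submodularity, moving one item never raises the welfare by more than $\Gamma$. Thus $\Gamma\le\mathrm{OPT}-\mathrm{MIN}\le N\Gamma$. If $\Gamma=0$, every partition is optimal. Otherwise, use the rewards $\frac12+(f-w_1(Q))/(2N\Gamma)$, absorbing the constant into a common additive valuation. ∎

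### 6.3 A Matching Lower Bound

**Theorem 6.4.** Fix $M\ge2$ and a pair $(\alpha,\Lambda)$ that is not admissible. There is $c>0$ such that the following holds for all large $N$. Let $\mathcal B$ be a random nonempty family of at most $e^{cN}$ partitions, whose law does not depend on the valuations. For every randomized algorithm making at most $e^{cN}$ exact value queries to the individual $w_i$, there is a monotone instance with $0\le f\le1$ on which the output $A$ satisfies

$$\mathbb Ef(A)\le\alpha\,\mathrm{OPT}+\Lambda\,\mathbb E\min_{B\in\mathcal B}f(B)-c .$$

*Proof sketch.* If inequality $k$ of (1) fails, we let $k$ agents with hidden coverage valuations compete with $M-k$ additive agents. These roles rotate over $M$ random blocks of items. Any partition fixed in advance then has, with high probability, welfare at least about $D$. The full proof is in Appendix D.

**Corollary 6.5.** Fix $M$. The benchmark $\alpha\,\mathrm{OPT}+\Lambda D$ is attainable with polynomially many queries, up to $\varepsilon\,\mathrm{OPT}$ for every $\varepsilon>0$, if and only if $(\alpha,\Lambda)$ is admissible. For other pairs, every learner has worst-case regret at least $cT$ for all large $N$ and all $T\le e^{cN}/M$. The optimal fraction of the gain from division is $\beta_M$.

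*Proof.* Let $\mathcal B$ consist of one partition, which gives $Q$ to a uniformly random agent. Theorem 6.4 and Corollary 6.3 give the equivalence.

A learner with stationary, noiseless rewards can be simulated with $MT$ value queries. Returning the allocation of a uniformly random round gives the regret bound.

Finally, on the line $\alpha+\Lambda=1$ we have $1-s=(M-1)\lambda$. Inequality (1) for $k=2$ becomes

$$\bigl(1-\sqrt{(M-1)\lambda}\bigr)^2\le\lambda .$$

This is equivalent to $\lambda\ge r_M^2$, that is, to $\alpha\le\beta_M$. Theorem 4.1 attains $\beta_M$. ∎

*Remark 1.* At $\Lambda=0$ the binding inequality is $k=M$, which gives $\alpha\le1-(1-1/M)^M$.

*Remark 2.* The pair $(1-e^{\Lambda-1},\Lambda)$ is admissible for every $M$ and every $\Lambda\in[0,1)$. Indeed, with $u=1-\Lambda$, inequality (1) reads $(1-u/k-\lambda)^k\le e^{-u}-\lambda$. This holds because $(1-u/k)^k\le e^{-u}$, $\ u/k+\lambda\le1/k$, and $x^k$ has slope at least $1$ on $[1-1/k,1]$.

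Trying a grid of values of $\Lambda$ therefore gives the ordinary approximation ratio $1+d\ln d-\varepsilon$ whenever $d=D/\mathrm{OPT}\ge1/e$. At $d=1-1/e$, the continuous greedy guarantee and the random agent each give $0.632$, while this ratio is $0.710$.

*Remark 3.* No fraction of the range above $1/2$ is attainable, for any $M$. Give one agent the hard function of Feige, Mirrokni and Vondrák (2011), which is nonnegative and vanishes at $\emptyset$. Give the other agents the zero function. Then add a common additive valuation to restore monotonicity.

## 7 Conclusion

Observations of total welfare suffice to secure the fraction $\beta_M$ of the gain from division, and polynomially many exact queries to each agent do no better. This threshold and the classical ratio $1-(1-1/M)^M$ lie on the boundary of one explicit region of attainable benchmarks.

Three questions remain open. We have placed the optimal fraction of the range for large $M$ only between $0.153$ and $1/2$. Our lower bounds concern the benchmarks and do not show that the rate $T^{2/3}$ is optimal. Finally, quotas make the undivided allocation infeasible and call for a different baseline.

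# Appendix

## A The Certificate for the Gain from Division

*Proof of Lemma 5.2.* Let $r=r_M$, $\beta=\beta_M$ and $a_{ij}=r^2+\beta q_{ij}$. The partition $A=A(q)$ assigns each item $j$ independently according to $a_{\cdot j}$. Summing Lemma 4.2 over the agents gives

$$\beta f(O)+(1-\beta)D-\mathbb Ef(A)\le\beta\langle p,o-q\rangle,\tag{6}$$

where row $i$ of $p$ is the vector that the lemma associates with $w_i$.

**The probe.** Draw $A$, a uniform agent $k$, and $\theta\in(0,1]$ with density $1/(2\sqrt\theta)$, all independently. Let $K$ contain each item independently with probability $\theta$. The probe $B$ agrees with $A$ on $K$ and gives all other items to $k$. Set

$$\hat\ell_{ij}=(1-R)\,\frac{2\beta M a_{kj}}{\sqrt\theta\,a_{ij}}\;\mathbf 1[j\in K\cap A_i].$$

**The mean.** Given $\theta$, the event $j\in K\cap A_i$ has probability $\theta a_{ij}$ and is independent of $k$ and of the other items. Therefore

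$$\ell_{ij}=\beta\int_0^1\sum_ka_{kj}\,\mathbb E\bigl[1-f(B)\mid\theta,\,k,\,j\in K\cap A_i\bigr]\,d\theta .$$

Apply (3) with $X_l=(K\cap A_l)\setminus\{j\}$ and $U=Q\setminus(K\cup\{j\})$. These sets have the same law as in the proof of Lemma 4.2. It follows that $\ell_{ij}+\beta p_{ij}$ does not depend on $i$. Thus (6) is the first inequality in (5).

**The second moment.** We have $a_{ij}\ge r^2$ and

$$\sum_ka_{kj}^2\le Mr^4+2r^2\beta+\beta^2=r^2\bigl(1+\beta+4(1-r)^2\bigr)\le5r^2 .$$

Consequently,

$$\mathbb E\hat\ell_{ij}^2\le\frac{4\beta^2M\sum_ka_{kj}^2}{a_{ij}}\le20\beta^2M=80(1-r)^2Mr^2\le80.\qquad∎$$

## B The Certificate for an Admissible Pair

Fix an admissible pair and put $\bar r=1-\sqrt{1-s}$. Inequality (1) with $k=2$ gives $\bar r\le1/2$, and so $s\le3/4$.

For $r\in[0,\bar r]$, let $\beta=2r(1-r)$ and define $\tau\in[0,\ln4]$ by $(1-r)^2e^{-\tau}=1-s$. For a scalar $q\in[0,1]$, put

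$$x(q,\theta)=1-(1-r^2-\beta q)e^{-\theta q},\qquad y(q)=\max\{x(q,\tau),\ \lambda+\alpha q\}.$$

The allocation $A(q)$ will give item $j$ to agent $i$ with probability $y(q_{ij})$. We first show that this is feasible for a suitable $r$.

**Lemma B.1.** There is $r\in[0,\bar r]$ such that $\sum_iy(q_i)\le1$ for every $q\in\Delta(P)$.

*Proof.* Let $h_r(q)=x(q,\tau)-\lambda-\alpha q$ and $\delta=1-\alpha-\Lambda$. We need

$$\sum_i\max\{h_r(q_i),0\}\le\delta.$$

Condition (1) says exactly that $k\,h_0(1/k)\le\delta$ for all $k\in[M]$.

Each $h_r$ is concave and has $h_r(1)=0$. The value $H=h_r(1/2)=\bar r-\lambda-\alpha/2$ does not depend on $r$. The cases $k=1,2$ of (1) give $\delta\ge0$ and $\delta\ge2H$. At $r=\bar r$ we have $\tau=0$, so $h_{\bar r}$ is affine and equals $2H(1-q)$.

**Case 1: $H\le0$.** Take $r=\bar r$. Then $h_r\le0$.

**Case 2: $H>0$ and $h_0'(1/2)\ge2H$.** Since $h_{\bar r}'(1/2)=-2H$, continuity gives an $r$ with $h_r'(1/2)=2H$. The tangent at $1/2$ shows that $h_r(q)\le2Hq$. The sum is then at most $2H\le\delta$.

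**Case 3: $H>0$ and $h_0'(1/2)<2H$.** Take $r=0$ and write $h(q)=1-e^{-\tau q}-\lambda-\alpha q$. Suppose exactly $k\ge1$ coordinates have $h(q_i)>0$, and let $\bar q\le1/k$ be their mean. By concavity, it suffices to show that $k\,h(\bar q)\le\delta$.

If $k=M$, then $\bar q=1/M$ and (1) applies.

If $k=1$, concavity and $h(1)=0$ give $h'(1/2)\ge-2H$. So $|h'(1/2)|\le2H$, and the tangent at $1/2$ gives $h\le2H\le\delta$.

Now let $2\le k<M$. Since $\tau\le2$,

$$\alpha\le1-e^{-\tau}\le\frac\tau{1+\tau/2}\le\tau e^{-\tau/3}.$$

Thus $h'(1/3)\ge0$. If $h'(1/k)\ge0$, then $k\,h(\bar q)\le k\,h(1/k)\le\delta$.

Otherwise $k=2$, $M\ge3$, and $h'(q^*)=0$ for some $q^*\in[1/3,1/2)$. Put $c=\tau^2e^{-\tau}$. On $[1/3,1]$ we have $c\le-h''\le3c$, because $e^{2\tau/3}\le4^{2/3}<3$. Taylor's formula at $q^*$ gives

$$h(q^*)=h(q^*)-h(1)\ge\frac c8,\qquad h(q^*)-h(1/3)\le\frac{3c}2\cdot\frac1{36}\le\frac{h(q^*)}3 .$$

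Hence $2h(\bar q)\le2h(q^*)\le3h(1/3)\le\delta$. ∎

**Lemma B.2.** Let $w$ be monotone submodular with $w(\emptyset)=0$. Let $q\in[0,1]^Q$ and $y_j=y(q_j)$. For every $O\subseteq Q$,

$$F(y)\ge\alpha w(O)+\lambda w(Q)-\langle g,o-q\rangle .$$

Here $g_j=\omega_j\,\mathbb E\,w(j\mid S_j)$. The weight $\omega_j\in[0,1]$ and the law of the random set $S_j\subseteq Q\setminus\{j\}$ are explicit and do not depend on $w$ or $O$.

*Proof.* Write $x_j(\theta)=x(q_j,\theta)$, so that $x_j'=q_j(1-x_j)$. Define

$$\mu_j=e^{-\tau}r^2+\int_0^\tau e^{\theta-\tau}x_j(\theta)\,d\theta .$$

We have $(e^\theta x_j)'=e^\theta\bigl(q_j+(1-q_j)x_j\bigr)$ and $e^{-\tau}(r^2+\beta)+1-e^{-\tau}=s$. Integration therefore gives

$$x_j(\tau)=q_js+(1-q_j)\mu_j .$$

**A change of coordinates.** Let $\kappa_j=1$ if $\mu_j\ge\lambda$, and $\kappa_j=\alpha/(s-\mu_j)\in(0,1)$ otherwise. The increasing affine map $L_j(x)=(1-\kappa_j)s+\kappa_jx$ sends $[0,1]$ into itself. It fixes $s$ and sends $\mu_j$ to $\max\{\mu_j,\lambda\}$. Hence $L_j(x_j(\tau))=y_j$.

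The function $\tilde F=F\circ L$ is multilinear with nonpositive second partial derivatives. It is therefore the multilinear extension of a submodular function.

**The continuous phase.** Concavity along $x\vee o-x\ge0$ gives

$$\frac d{d\theta}\tilde F(x)\ge\tilde F(x\vee o)-\tilde F(x)-\sum_j(o_j-q_j)(1-x_j)\,\partial_j\tilde F(x).$$

Multiply by $e^{\theta-\tau}$ and integrate. Bound $\tilde F(x(0))$ by Lemma 4.2, and let $\tilde p$ be the vector from that lemma. We obtain

$$F(y)+\langle g,o-q\rangle\ge e^{-\tau}\bigl[(1-r)^2\tilde F(\mathbf 0)+\beta\tilde F(o)+r^2\tilde F(\mathbf 1)\bigr]+\int_0^\tau e^{\theta-\tau}\tilde F(x(\theta)\vee o)\,d\theta,\tag{7}$$

where

$$g_j=e^{-\tau}\beta\tilde p_j+\int_0^\tau e^{\theta-\tau}(1-x_j(\theta))\,\partial_j\tilde F(x(\theta))\,d\theta .$$

This is a nonnegative combination of values of $\partial_jF$ at known points, with total weight at most $1$. So $g_j$ has the stated form.

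**Bounding the right side of (7).** It equals $\mathbb E\tilde F(Z)$ for a random point $Z$ with $\mathbb EZ_j=s$ when $j\in O$ and $\mathbb EZ_j=\mu_j$ otherwise.

Order the items with $O$ first, and let $z_j\ge0$ be the marginal value under $w$ of item $j$ given its predecessors. Then $z(O)=w(O)$ and $z(Q)=w(Q)$. Submodularity gives $z(S)\le w(S)$ for every $S$, so $F(x)\ge\langle z,x\rangle$ on the cube. Hence

$$\mathbb E\tilde F(Z)\ge\langle z,L(\mathbb EZ)\rangle\ge s\,z(O)+\lambda\,z(Q\setminus O)=\alpha w(O)+\lambda w(Q).\qquad∎$$

*Proof of Lemma 5.3.* Choose $r$ by Lemma B.1. Let $A(q)$ give each item $j$ independently to agent $i$ with probability $y(q_{ij})$. Summing Lemma B.2 over the agents gives

$$\alpha f(O)+\Lambda D-\mathbb Ef(A(q))\le\langle g,o-q\rangle .$$

For the probe, draw a uniform item $j$, an agent $i\sim q_{\cdot j}$, the set $S_{ij}$ of Lemma B.2, and a uniform sign $\chi$. Give agent $i$ the bundle $S_{ij}\cup\{j\}$ if $\chi=1$, and $S_{ij}$ otherwise. Give nothing to the other agents. Set

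$$\hat\ell_{ij}=\frac{2N(1-\chi\,\omega_{ij}R)}{q_{ij}}\ge0,$$

and set all other entries to zero. Then $\ell_{ij}=2-g_{ij}$ and $q_{ij}\,\mathbb E\hat\ell_{ij}^2\le16N$, which proves (5). ∎

## C The Certificate for the Range

*Proof of Lemma 5.4.* On the polytope $\mathcal P=\{y\in\mathbb R_+^{(M-1)\times N}:\sum_{i<M}y_{ij}\le1\text{ for all }j\}$, define

$$G(y)=\sum_{i<M}F_i(y_i)+F_M\Bigl(\mathbf 1-\sum_{i<M}y_i\Bigr)-\mathrm{MIN}.$$

This is the expected welfare of a random partition minus $\mathrm{MIN}$, so $G\ge0$ on $\mathcal P$. All second partial derivatives of $G$ are nonpositive on $\mathcal P$. We regard $q$ and $o$ as points of $\mathcal P$ by dropping row $M$.

**The inequality.** For $\theta\in[0,1/2]$, the point $o/2+\theta q$ lies on the segment from $o/2$ to $(o+q)/2\in\mathcal P$. Concavity along nonnegative directions and $G\ge0$ give

$$G(\theta q)+\tfrac12\langle\nabla G(\theta q),o\rangle\ \ge\ G(o/2+\theta q)\ \ge\ (1-2\theta)\,G(o/2)\ \ge\ \tfrac12(1-2\theta)\,G(o).$$

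As in the boosting method of Zhang et al. (2022), we integrate along the ray with an exponential weight:

$$\frac d{d\theta}\Bigl[\tfrac12e^{2\theta}G(\theta q)\Bigr]\ge\tfrac12e^{2\theta}\Bigl[(1-2\theta)G(o)-\langle\nabla G(\theta q),o-q\rangle\Bigr].$$

Put $\tau=\frac12\ln2$. Then $\frac12e^{2\tau}=1$ and $\int_0^\tau\frac12e^{2\theta}(1-2\theta)\,d\theta=\rho$. Since $G(0)\ge0$,

$$\rho\,G(o)-G(\tau q)\le\langle g,o-q\rangle,\qquad g=\int_0^\tau\tfrac12e^{2\theta}\nabla G(\theta q)\,d\theta .\tag{8}$$

**The allocation and the probe.** Draw a partition $A'$ by assigning each item $j$ independently according to $q_{\cdot j}$. Let $K$ contain each item independently with probability $\theta$. Let $B^\theta$ agree with $A'$ on $K$ and give all other items to agent $M$. Then $\mathbb Ef(B^\theta)=G(\theta q)+\mathrm{MIN}$.

Take $A(q)=B^\tau$. For the probe, draw $\theta\in(0,\tau]$ with density $1/(2\sqrt{\tau\theta})$, play $B^\theta$, and set

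$$\hat\ell_{ij}=(1-R)\,e^{2\theta}\sqrt{\tau/\theta}\;\frac{\mathbf 1[j\in K\cap A'_i]}{q_{ij}} .$$

Its mean is

$$\ell_{ij}=\int_0^\tau\tfrac12e^{2\theta}\,\mathbb E\bigl[1-f(B^\theta)\mid j\in K\cap A_i'\bigr]\,d\theta.$$

Hence $\ell_{Mj}-\ell_{ij}=g_{ij}$ for $i<M$, and (8) is the first inequality in (5). The second follows from $q_{ij}\,\mathbb E\hat\ell_{ij}^2\le\tau e^{4\tau}\le2$. ∎

## D Proof of the Lower Bound

We use the following consequence of Lemmas 3.1 and 3.2 of Vondrák (2013). It is obtained by applying them to $\min\{1,|S|\}$ on $k$ elements and subtracting the value at the origin. For $x\in[0,1]^k$, let $\bar x$ be the mean of its coordinates.

**Lemma D.1 (Vondrák).** For every $k\ge1$ and $\xi>0$ there are $\zeta>0$ and $\psi:[0,1]^k\to\mathbb R$ with the following properties.

1. $\psi(0)=0$, and $\bigl|\psi(x)-\bigl(1-\prod_h(1-x_h)\bigr)\bigr|\le\xi$ for all $x$.
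2. $\psi(x)=\psi(\bar x\mathbf 1)$ whenever $\max_h|x_h-\bar x|\le\zeta$.
3. For any $n$ and any disjoint sets $C_1,\dots,C_k$ of size $n$, the function $S\mapsto\psi\bigl((|S\cap C_h|/n)_h\bigr)$ is monotone submodular.

*Proof of Theorem 6.4.* If $s\ge1$, scale $(\alpha,\Lambda)$ down until $s=0.9$. This only strengthens the claim, and (1) then fails for $k=2$. So assume that $s<1$ and that (1) fails for some $k$. Put

$$y=1-(1-s)^{1/k},\qquad p=(1-y)^{k-1},\qquad \Delta=p\bigl(ky+(M-k)\lambda-1\bigr)>0 .$$

Apply Lemma D.1 with $\xi=\Delta/(12M^2)\le1$.

**The instance.** By making fewer than $Mk$ items worthless, we may assume that $N=Mkn$. Split $Q$ uniformly at random into cells $C_{l,h}$ of size $n$, for $l\in[M]$ and $h\in[k]$. Call $Q_l=\bigcup_hC_{l,h}$ a *block*, and write $x^l(S)=(|S\cap C_{l,h}|/n)_h$.

The agents $l,l+1,\dots,l+k-1$, taken modulo $M$, are *special* for block $l$. Each agent is thus special for $k$ blocks. Define

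$$w_i(S)=\frac1{kM}\Biggl[\ \sum_{l:\ i\text{ special for }l}\psi\bigl(x^l(S)\bigr)+\sum_{\text{other }l}kp\,\bar x^l(S)\Biggr].$$

These valuations are normalized, monotone and submodular. Since $\psi(x)\le k\bar x+\xi$ and $p\le1$, every allocation has welfare at most $1+\xi\le2$. We halve the valuations at the end.

**The optimum.** Give the $k$ cells of each block to its $k$ special agents, one cell each. This shows that

$$\mathrm{OPT}\ge1-\xi.\tag{9}$$

**The algorithm.** Call a set $S$ *balanced* if $|x_h^l(S)-\bar x^l(S)|\le\zeta$ for all $l$ and $h$. Condition on the blocks and on the algorithm's random choices. Consider a reference run in which every $\psi(x)$ is replaced by $\psi(\bar x\mathbf 1)$. Its queries and its $M$ output bundles do not depend on how the blocks are split into cells.

By Hoeffding's (1963) inequality for sampling without replacement, all these sets are balanced except with probability at most

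$$2Mk\,(e^{cN}+M)\,e^{-2n\zeta^2}.$$

When they are balanced, property 2 shows that the real run coincides with the reference run.

The tangent at $y$ gives $1-(1-z)^k\le s+kp(z-y)$ for all $z\in[0,1]$. In each block the output satisfies $\sum_i\bar x^l(A_i)\le1$. An output with balanced bundles therefore has

$$f(A)\le s+p(1-ky)+\xi.\tag{10}$$

**The baseline.** Condition on $\mathcal B$ only. For $B\in\mathcal B$, let $z_i=|B_i|/N$. Each cell is a uniformly random $n$-subset of $Q$. So $|x_h^l(B_i)-z_i|\le\xi/k$ for all $B$, $i$, $l$ and $h$, except with probability at most

$$2M^2k\,e^{cN}e^{-2n\xi^2/k^2}.$$

When these bounds hold,

$$\psi(x^l(B_i))\ge1-(1-z_i)^k-2\xi\ge z_i-2\xi,\qquad kp\,\bar x^l(B_i)\ge kpz_i-\xi .$$

Since $\sum_iz_i=1$, we get

$$\min_{B\in\mathcal B}f(B)\ge\frac{1+(M-k)p}M-2M\xi.\tag{11}$$

**Conclusion.** We have $\alpha<1$ and $\Lambda<M$. When (9), (10) and (11) all hold,

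$$\alpha\,\mathrm{OPT}+\Lambda\min_{B\in\mathcal B}f(B)-f(A)\ge\Delta-(2+2M^2)\xi\ge\tfrac34\Delta .$$

In all cases the left side is at least $-2$. If $c$ is small enough, both failure probabilities tend to zero as $N\to\infty$. The expectation of the left side is then at least $\Delta/2$ for large $N$.

Some fixed choice of cells attains at least this expectation. Halving its valuations and taking $c\le\Delta/4$ proves the theorem. ∎
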